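\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\slc}{slc}

\begin{document}

\begin{frontmatter}
\title{Quasi-Polynomial Rank Bounds for Stable Nonlinear Recovery in Spaces of Continuous Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

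\begin{abstract}
We study the rank needed for stable recovery of a compact set with a given covering number.
Liu and Shen showed that nonlinear recovery of all balls of finite-dimensional subspaces, with a common gauge, requires the same rank as linear recovery.
We show that finite sets behave differently.
For \(0<\eta\leq1\), every \(N\)-point subset of a real space \(C(\Omega)\) is fixed by a \((1+\eta)\)-Lipschitz map whose image spans at most \(\exp(C_\eta\log^3N)\) dimensions, although linear maps of bounded norm may need exponentially many.
For infinite \(\Omega\) and each fixed Lipschitz constant smaller than two, we construct sets which require rank \(\exp((\log N)^{2-o(1)})\).
For subsets of the unit ball of such a space and an explicit non-Lipschitz gauge, we prove that the optimal rank is \(\exp((\log N)^{2+o(1)})\).
The Lipschitz upper bound rests on a support estimate for matrix games with Gumbel perturbations, which is independent of the number of strategies.
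\end{abstract}
\end{frontmatter}

\section{Introduction}

A recovery map for a compact subset \(K\) of a Banach space \(X\) has the form \(P=R\Psi\), where \(\Psi:X\to\R^m\) is a possibly nonlinear encoder and \(R:\R^m\to X\) is a linear decoder.
Its rank is the dimension of the span of its image, and its stability is measured by a gauge \(\omega\) which bounds its modulus of continuity on all of \(X\).
Liu and Shen \cite{LS} ask how the complexity of \(K\) controls the rank when one gauge must serve every compact set.
Their two measures of complexity lead to two problems.
\begin{enumerate}
\item \textbf{Recovery from widths.}
The set is close to an \(n\)-dimensional subspace, and the recovery map should reproduce a ball of this subspace.
\item \textbf{Recovery from covering numbers.}
The set is close to \(N\) points, and the recovery map only has to reproduce these points.
\end{enumerate}

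The first problem is reduced in \cite[Theorem~4.9]{LS} to the uniform approximation property of Pe\l czy\'nski and Rosenthal \cite{PR}.
A rank bound is attainable with the gauge \(\omega\) exactly when it is attainable by linear maps with norms arbitrarily close to the asymptotic slope \(L\) of \(\omega\).
Nonlinear encoders therefore save no rank.
For the second problem, the results of \cite{LS} can be applied to the span of the \(N\) points.
In \(C(\Omega)\), this gives rank \(C_\Lambda^N\) for every norm bound \(\Lambda>1\) \cite[Proposition~2.2 and Theorem~A.1]{LS}.
Exponential growth is unavoidable for linear maps; see Figiel, Johnson, and Schechtman \cite{FJS} and Proposition~\ref{prop:linear}.
We ask how far a nonlinear encoder can reduce it.

Let \(X=C(\Omega)\), where \(\Omega\) is an infinite compact Hausdorff space.
Write \(\rho_X(\Lambda,N)\) for the least \(m\) such that every set of at most \(N\) points is fixed by a \(\Lambda\)-Lipschitz recovery map of rank at most \(m\).
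Our main estimate is
\begin{equation}\label{eq:main}
(\log N)^{2-o(1)}\leq\log\rho_X(\Lambda,N)\leq C_\Lambda(\log N)^3,\qquad 1<\Lambda<2.
\end{equation}
The upper bound holds for every \(\Lambda>1\) and does not depend on the distances between the points.
Consequently, every compact set can be recovered with error a constant multiple of its entropy number \(e_n(K)\) and with rank \(\exp(C_\Lambda n^3)\).
The corresponding linear rank is doubly exponential in \(n\).
For subsets of the unit ball, we also give a vanishing gauge for which the exponent of \(\log N\) in \eqref{eq:main} is exactly two.

The upper bound is a statement about Lipschitz extension.
For \(N\) points in a metric space, we seek one space \(V\) of functions which contains an extension of every Lipschitz function on these points, with a small loss in the Lipschitz constant.
McShane's theorem \cite{McShane} has no loss but does not address \(\dim V\).
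The case \(\dim V=N\) is that of linear extension operators.
There the loss is \(O(\log N)\) by Johnson, Lindenstrauss, and Schechtman \cite{JLS} and \(O(\log N/\log\log N)\) by Lee and Naor \cite{LN}, while Naor and Rabani \cite{NR} show that it can be at least of order \(\sqrt{\log N}\).
We obtain loss \(1+\eta\) with quasi-polynomial dimension.
We know of no earlier subexponential bound on \(\dim V\) for any fixed loss.
Szwedek \cite{Szwedek} gives a particular null sequence in \(H^\infty\) on which Lipschitz maps with finite-dimensional range do better than linear operators.
Cohen, DeVore, Petrova, and Wojtaszczyk \cite{CDPW} compare entropy with stable recovery when the decoder is nonlinear as well.

Our extension is the value of a matrix game in which the function determines the payoffs of one player and the point of evaluation determines those of the other.
Once the supports of the optimal strategies are specified, these two variables separate.
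Alth\"ofer \cite{Althofer} and Lipton and Young \cite{LY} find approximately optimal strategies with small support.
To retain the Lipschitz constant, we need exactly optimal ones.
We prove that, for a matrix with bounded entries, Gumbel perturbations of size \(\tau\) leave supports of size \(O(1+\tau^{-2})\), apart from an exponentially decreasing tail.
Summation over the bases of a perturbed linear program is familiar from smoothed analysis \cite{ST}, and Gumbel perturbations of best responses are studied by Dziwoki and Hor\v c\'ik \cite{DH}.
The step which removes the number of strategies from our estimate is Lemma~\ref{lem:saddle}.

For the lower bound, we show that a stable map which fixes suitable multiples of the indicators of subcubes must approximate every Boolean function with short certificates.
We then use the separation of certificate complexity from approximate degree by Bun and Thaler \cite{BT} and the pattern matrix theorem of Sherstov \cite{Sherstov}.
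This argument needs \(\Lambda<2\).
We do not determine whether polynomial rank suffices for \(\Lambda\geq2\), nor the exact exponent in \eqref{eq:main}.
All our estimates concern rank and stability; they do not count network parameters for the encoder.

Section~\ref{sec:ranks} defines the recovery ranks and introduces distance coordinates.
Section~\ref{sec:games} proves the support estimate for perturbed games.
Section~\ref{sec:upper} constructs the Lipschitz recovery maps.
Section~\ref{sec:lower} proves the rank lower bound, and Section~\ref{sec:gauge} matches it for a common gauge.
The appendix gives the Boolean function used in the lower bound.

\section{Covering numbers and recovery ranks}\label{sec:ranks}

All spaces are real, and logarithms are natural unless a base is shown.
The letters \(C,c\) denote positive constants which depend only on their subscripts.

A vanishing gauge is a nondecreasing subadditive function \(\omega:[0,\infty)\to[0,\infty)\) with \(\omega(t)\to\omega(0)=0\) as \(t\downarrow0\).
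Its asymptotic slope is \(L=\lim_{t\to\infty}\omega(t)/t=\inf_{t>0}\omega(t)/t\).
We write \(\omega_P\) for the modulus of continuity of \(P\).
The first two items below recall the quantities used in \cite{LS}.

\begin{definition}\label{def:ranks}
A map \(P:X\to X\) is \((\omega,m)\)-admissible if \(\omega_P\leq\omega\) and \(P(X)\) is a bounded subset of a subspace of dimension at most \(m\).
Let \(K\subseteq X\) be compact.
\begin{enumerate}
\item The error \(\mathcal E_m^\omega(K)\) is the infimum of \(\sup_{x\in K}\norm{x-Px}\) over the \((\omega,m)\)-admissible maps.
The error \(\slc_m^\Lambda(K)\) is the same infimum over linear maps of norm at most \(\Lambda\) and rank at most \(m\).
\item The entropy number \(e_n(K)\) is the infimum of the radii for which \(2^{n-1}\) balls cover \(K\).
\item The recovery rank \(\rho_X(\omega,N)\) is the least \(m\) such that each \(F\subseteq B_X\) with \(|F|\leq N\) is fixed pointwise by an \((\omega,m)\)-admissible map.
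\end{enumerate}
\end{definition}

For \(\omega(t)=\Lambda t\), we write \(\rho_X(\Lambda,N)\).
In this case, scaling removes the condition \(F\subseteq B_X\).

We call \(X\) an \(\mathcal L_{\infty,1+}\)-space if, for every \(\varepsilon>0\), each finite subset lies in a subspace which is \((1+\varepsilon)\)-isomorphic to some \(\ell_\infty^n\).
The upper bounds use this property.
The lower bounds use isometric copies of all the spaces \(\ell_\infty^n\), which are automatically \(1\)-complemented.
Both conditions hold for \(c_0\) and for \(C(\Omega)\) with \(\Omega\) infinite.

For comparison, we include the usual averaging proof of the linear lower bound.

\begin{proposition}\label{prop:linear}
Suppose that \(X\) contains every \(\ell_\infty^n\) isometrically.
For every \(N\), there is \(F\subseteq B_X\) with \(|F|=N\) such that
\[ \slc_m^\Lambda(F)\geq\frac12\qquad\text{whenever }\Lambda\geq1\text{ and } m<\frac1{8\Lambda}\exp\Bigl(\frac N{32\Lambda^2}\Bigr). \]
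\end{proposition}

\begin{proof}
We may take \(X=\ell_\infty(\{-1,1\}^N)\).
Let \(F\) consist of the coordinate functions \(x_i(z)=z_i\).
Suppose that \(A\) has norm at most \(\Lambda\), rank at most \(m\), and \(\norm{Ax_i-x_i}\leq1/2\) for all \(i\).
Using the matrix of \(A\), put \(\mu(w)=2^{-N}\sum_zA(z,zw)\).
Then \(\sum_w|\mu(w)|\leq\Lambda\) and \(\sum_w\mu(w)w_i=2^{-N}\sum_zz_i(Ax_i)(z)\geq1/2\).
Since \(2^N\mu(w)\) is the trace of \(A\) composed with a translation, we also have \(|\mu(w)|\leq2^{-N}m\Lambda\).
Average over \(i\), and separate the points with \(|N^{-1}\sum_iw_i|>1/(4\Lambda)\).
Hoeffding's inequality gives \(1/2\leq1/4+2m\Lambda\exp(-N/(32\Lambda^2))\).
\end{proof}

We next replace the ambient space by a convex set which depends only on the finite metric.
Let \(F=\{1,\ldots,N\}\), \(N\geq2\), be a subset of a metric space \((\mathcal M,d)\), with distances \(d_{ij}\) and diameter \(D\).
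Equip the set of Kat\v etov functions
\[ \Gamma=\{y\in[0,D]^N:\ |y_i-y_j|\leq d_{ij}\leq y_i+y_j\text{ for all }i,j\} \]
with the supremum norm.
The map
\begin{equation}\label{eq:coordinates}
x\longmapsto\bigl(\min\{d(x,i),D\}\bigr)_{i=1}^N
\end{equation}
is \(1\)-Lipschitz from \(\mathcal M\) to \(\Gamma\).
It sends \(k\in F\) to \(y^{(k)}=(d_{ki})_i\), and \(\|y^{(k)}-y^{(l)}\|_\infty=d_{kl}\).
Put \(r(y)=\min_iy_i\).
This function vanishes exactly at the points \(y^{(k)}\).

A prime on a function of \(y\) will denote its almost everywhere derivative along a segment of \(\Gamma\) with unit speed.
Since \(\Gamma\) is convex, bounds for these derivatives of a locally Lipschitz function give global Lipschitz bounds.
The next lemma is a version of the partition of unity in \cite{JLS}.

\begin{lemma}\label{lem:whitney}
There are Lipschitz functions \(\phi_i:\Gamma\to[0,1]\) with \(\sum_i\phi_i=1\) such that \(\phi_i(y)=0\) when \(y_i>2r(y)\).
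For every \(f\in\R^F\), the function \(Wf=\sum_if_i\phi_i\) satisfies \(Wf(y^{(k)})=f_k\) and \(\Lip(Wf)\leq33(1+\log N)\Lip(f)\).
\end{lemma}

\begin{proof}
Put \(b=1+\log N\), \(z_i=(2r-y_i)_+\), and \(S=\sum_iz_i^b\geq r^b\).
Define \(\phi_i=z_i^b/S\) where \(r>0\), and \(\phi_i(y^{(k)})=\delta_{ik}\).
These functions are constant near each \(y^{(k)}\) and locally Lipschitz elsewhere.
If \(z_i,z_l>0\), then \(d_{il}\leq4r\).
Since \(|z_i'|\leq3\), H\"older's inequality gives
\[ |(Wf)'|=\frac1S\Bigl|\sum_ibz_i^{b-1}z_i'(f_i-Wf)\Bigr|
\leq12br\,N^{1/b}S^{-1/b}\Lip(f)\leq12eb\Lip(f).\qedhere \]
\end{proof}

Thus dimension \(N\) is enough if a logarithmic loss is allowed.
To remove this loss, we use extensions which depend nonlinearly on \(f\).

\section{Sparse equilibria of perturbed matrix games}\label{sec:games}

Fix a real \(N\times N\) matrix \(A\).
For \(u,v\in\R^N\), let \(\val(u,v)\) be the value of the game with payoff \(u_i+A_{ij}-v_j\), where the row player maximizes.
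Probability vectors \(p,q\) form an optimal pair exactly when \(p\) is supported on the maximizers of \(u+Aq\) and \(q\) is supported on the maximizers of \(v-A^{\mathsf T}p\).

\begin{definition}
Let \(I,J\subseteq\{1,\ldots,N\}\) have the same size \(s\geq1\), and choose \(i_0\in I\), \(j_0\in J\).
Put
\[ \Delta_{IJ}=\bigl|\det(A_{ij}-A_{i_0j}-A_{ij_0}+A_{i_0j_0})_{i\in I\setminus\{i_0\},\,j\in J\setminus\{j_0\}}\bigr|, \]
with \(\Delta_{IJ}=1\) for \(s=1\).
The pair \((I,J)\) is a basis of size \(s\) if \(\Delta_{IJ}\neq0\).

Let \(\mathcal R_{IJ}\) be the set of \(u\) for which \(I\) is the set of maximizers of \(u+Aq\), for some probability vector \(q\) with support \(J\).
Let \(\mathcal C_{IJ}\) be the set of \(v\) for which \(J\) is the set of maximizers of \(v-A^{\mathsf T}p\), for some probability vector \(p\) with support \(I\).
\end{definition}

Parametrize the hyperplane \(\{q\in\R^J:\sum_jq_j=1\}\) by \((q_j)_{j\neq j_0}\).
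Then \(\Delta_{IJ}\) is the absolute Jacobian of the affine map
\begin{equation}\label{eq:affine}
(q,t)\longmapsto t\one-A_{IJ}q\in\R^I,
\end{equation}
and also of the analogous map \((p,t)\mapsto t\one+A_{IJ}^{\mathsf T}p\).
For a basis, we denote the preimage of \(u|_I\) under \eqref{eq:affine} by \((q_{IJ}(u),t_{IJ}(u))\).

The following lemma is the nondegenerate case of the description of basic solutions by Shapley and Snow \cite{SS}.

\begin{lemma}\label{lem:basis}
For almost every \((u,v)\), exactly one basis satisfies \(u\in\mathcal R_{IJ}\) and \(v\in\mathcal C_{IJ}\).
Every optimal pair has supports \(I,J\), and
\begin{equation}\label{eq:value}
\val(u,v)=t_{IJ}(u)-\sum_{j\in J}q_{IJ}(u)_jv_j.
\end{equation}
\end{lemma}

\begin{proof}
Consider \eqref{eq:affine} for all nonempty \(I,J\), without assuming equal sizes.
Its domain has dimension \(|J|\).
Whenever it is not onto, discard the null set of \(u\) for which \(u|_I\) lies in its image.
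Discard the corresponding null sets of \(v\).

Let \((p,q)\) be optimal, and let \(I,J\) be the sets of maximizers of \(u+Aq\) and \(v-A^{\mathsf T}p\).
The map \eqref{eq:affine} for \((I,\supp q)\) is then onto, as is its analogue for \((\supp p,J)\).
Hence
\[ |I|\leq|\supp q|\leq|J|\leq|\supp p|\leq|I|. \]
It follows that \(\supp p=I\), \(\supp q=J\), and \((I,J)\) is a basis with the required property.
If \((\widetilde p,\widetilde q)\) is also optimal, then so are \((p,\widetilde q)\) and \((\widetilde p,q)\).
The same argument gives \(\supp\widetilde q=J\) and \(\supp\widetilde p=I\).
Any basis with the stated property yields an optimal pair, so the basis is unique.
Finally, \(\langle p,u+Aq\rangle=t_{IJ}(u)\), which proves \eqref{eq:value}.
\end{proof}

We call this pair the optimal basis.
A standard Gumbel variable has distribution function \(\exp(-e^{-t})\).
If \(\xi_i\) are independent standard Gumbel variables, then \(x_i+\xi_i\) is the unique largest coordinate of \(x+\xi\) with probability \(e^{x_i}/\sum_le^{x_l}\).
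For fixed \(u^0,v^0\in\R^N\), put
\[ \pi_i(q)=\frac{e^{u_i^0+(Aq)_i}}{\sum_le^{u_l^0+(Aq)_l}},\qquad
\widetilde\pi_j(p)=\frac{e^{v_j^0-(A^{\mathsf T}p)_j}}{\sum_le^{v_l^0-(A^{\mathsf T}p)_l}}. \]
The next inequality lets us sum over all bases without a factor depending on \(N\).
Here \(\delta_i\) is the point mass at \(i\).

\begin{lemma}\label{lem:saddle}
Let \(w,\widetilde w\in\R^s\) be probability vectors with positive entries.
Then
\[ \sum_{\mathbf i,\mathbf j\in\{1,\ldots,N\}^s}\ \prod_{k=1}^s\pi_{i_k}\Bigl(\sum_l\widetilde w_l\delta_{j_l}\Bigr)\prod_{l=1}^s\widetilde\pi_{j_l}\Bigl(\sum_kw_k\delta_{i_k}\Bigr)\leq1. \]
\end{lemma}

\begin{proof}
Take independent standard Gumbel variables \(\xi_{k,i},\zeta_{l,j}\), and form the random matrix
\[ Q(\mathbf i,\mathbf j)=\sum_kw_k(u^0_{i_k}+\xi_{k,i_k})+\sum_{k,l}w_k\widetilde w_lA_{i_kj_l}-\sum_l\widetilde w_l(v^0_{j_l}+\zeta_{l,j_l}). \]
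Call \((\mathbf i,\mathbf j)\) a strict saddle point if its entry is the unique maximum of its column and the unique minimum of its row.
Put \(p=\sum_kw_k\delta_{i_k}\) and \(q=\sum_l\widetilde w_l\delta_{j_l}\).
The column condition says that each \(i_k\) is the unique maximizer of \(u^0+Aq+\xi_{k,\cdot}\).
The row condition says that each \(j_l\) is the unique maximizer of \(v^0-A^{\mathsf T}p+\zeta_{l,\cdot}\).
These \(2s\) events are independent, so the summand is the probability that \((\mathbf i,\mathbf j)\) is a strict saddle point.
A matrix has at most one strict saddle point, and the inequality follows.
\end{proof}

\begin{theorem}\label{thm:support}
Let \(u=u^0+\tau\xi\) and \(v=v^0+\tau\zeta\), where \(\tau>0\) and the \(2N\) coordinates of \(\xi,\zeta\) are independent standard Gumbel variables.
For every \(\beta>0\) and \(s\geq1\), the optimal basis satisfies
\[ \bP\Bigl(|I|=s,\ \max_{i\in I,\,j\in J}|A_{ij}|\leq\beta\Bigr)\leq\Bigl(\frac{120\beta^2}{\tau^2s}\Bigr)^{s-1}. \]
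\end{theorem}

\begin{proof}
After dividing the payoffs by \(\tau\), we may assume that \(\tau=1\).
Fix a basis \((I,J)\) of size \(s\), and write \(z_i=\exp(u_i^0+(Aq)_i)\).
The event \(u\in\mathcal R_{IJ}\) means that \(u_i=t-(Aq)_i\) on \(I\) and \(u_i<t-(Aq)_i\) off \(I\), for some \(t\in\R\) and some \(q\) in the open simplex on \(J\).
By the change of variables \eqref{eq:affine}, we have
\[ \bP(u\in\mathcal R_{IJ})=\Delta_{IJ}\iint\Bigl(\prod_{i\in I}z_i\Bigr)e^{-st}\exp\Bigl(-e^{-t}\sum_{l=1}^Nz_l\Bigr)\,dt\,dq
=\Delta_{IJ}(s-1)!\int\prod_{i\in I}\pi_i(q)\,dq. \]
The simplex has volume \(1/(s-1)!\).
The same calculation applies to \(v\), and therefore
\[ \bP\bigl((I,J)\text{ is optimal}\bigr)=\Delta_{IJ}^2\,\E\prod_{i\in I}\pi_i(q)\prod_{j\in J}\widetilde\pi_j(p), \]
where \(p,q\) are independent and uniform on the simplices on \(I,J\).

For each of the \((s!)^2\) enumerations \(\mathbf i,\mathbf j\) of \(I,J\), we can write \(p=\sum_kw_k\delta_{i_k}\) and \(q=\sum_l\widetilde w_l\delta_{j_l}\), with \(w,\widetilde w\) independent and uniform on the simplex in \(\R^s\).
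By Lemma~\ref{lem:saddle}, the sum of the last expectations over all bases of size \(s\) is at most \((s!)^{-2}\).
If \(|A_{ij}|\leq\beta\) on \(I\times J\), Hadamard's inequality gives \(\Delta_{IJ}^2\leq(16\beta^2s)^{s-1}\).
Since \(s!\geq(s/e)^{s-1}\) and \(16e^2<120\), we obtain the estimate.
\end{proof}

Formula \eqref{eq:value} separates \(u\) from \(v\) on each basis, and Theorem~\ref{thm:support} shows that small bases carry almost all the probability.
These two facts supply the dimension bound in the next section.

\section{Lipschitz recovery with quasi-polynomial rank}\label{sec:upper}

We first extend scalar functions inside one finite-dimensional space.
Recovery maps are then obtained by working in coordinates.

\subsection{A common space of extensions}

\begin{theorem}\label{thm:extension}
Let \(F\) be a subset of a metric space \(\mathcal M\) with \(|F|=N\geq2\), and let \(0<\eta\leq1\).
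There is a linear space \(V\) of bounded Lipschitz functions on \(\mathcal M\) with
\[ \dim V\leq\exp\bigl(C\eta^{-6}\log^3(N/\eta)\bigr) \]
such that every \(1\)-Lipschitz function \(f:F\to\R\) has a \((1+\eta)\)-Lipschitz extension in \(V\).
\end{theorem}

By \eqref{eq:coordinates}, we may work on \(\Gamma\).
We obtain the constant \(1+6\eta\) and replace \(\eta\) by \(\eta/6\) at the end.
For \(y\in\Gamma\), consider the game
\[ H_{ij}=f_i-(1+\eta)d_{ij}+(1+2\eta)y_j. \]
We perturb it at finitely many scales.
Let \(D_1<\cdots<D_M\) be the distinct numbers \(2^{\lceil\log_2d_{ij}\rceil}\), \(i\neq j\), and put \(D_0=0\).
Then \(M\leq N^2\), all distances are at most \(D_M\), and
\begin{equation}\label{eq:gap}
D_{a+1}\geq2D_a,\qquad d_{ij}\leq D_{a+1}/2\ \Longrightarrow\ d_{ij}\leq D_a\qquad(0\leq a<M).
\end{equation}
For a large absolute constant \(C_0\), put
\[ \lambda=C_0\log(N/\eta),\qquad r_a=\frac{\eta^2D_a}{200},\qquad\tau_a=\frac{\eta r_a}\lambda. \]
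Let \(\Gamma_a=\{y\in\Gamma:r(y)\leq r_{a+1}\}\) for \(a<M\), and let \(\Gamma_M=\Gamma\).

In the notation of Section~\ref{sec:games}, take
\begin{equation}\label{eq:game}
A_{ij}=-(1+\eta)d_{ij},\qquad u=f+\tau_a\xi,\qquad v=-(1+2\eta)y+\tau_a\zeta,
\end{equation}
and denote the random value of this game by \(U_a(y)\).
Let \(Z=\max\{\norm\xi_\infty,\norm\zeta_\infty\}\).
Since \(\bP(Z>t)\leq4Ne^{-t}\), we have \(\norm Z_{L_4}\leq\lambda\) when \(C_0\) is large.
Finally, put
\[ h=Wf+(1+2\eta)r. \]
The next lemma shows that the game at scale \(a\) is local on \(\Gamma_a\).

\begin{lemma}\label{lem:local}
Let \(f\) be \(1\)-Lipschitz, let \(0\leq a\leq M\), and let \(y\in\Gamma_a\).
\begin{enumerate}
\item We have \(|U_a(y)-h(y)|\leq3D_a+2\tau_aZ\).
\item If \(Z\leq\lambda\), then the union of the supports of any optimal pair has diameter at most \(D_a\).
\end{enumerate}
\end{lemma}

\begin{proof}
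Choose \(k\) with \(y_k=r=r(y)\).
By the triangle inequality and \(y_j\geq\max\{r,d_{jk}-r\}\), for all \(i,j\) we have
\begin{align}
H_{ij}-H_{ik}&\geq\max\{-2d_{jk},\ \eta d_{jk}-6r\},\label{eq:column}\\
H_{ij}-H_{kj}&\leq d_{ik}-(1+\eta)(d_{ik}-2d_{jk})\leq-\eta d_{ik}+4d_{jk}.\label{eq:row}
\end{align}

By \eqref{eq:row}, every entry of column \(k\) is at most \(H_{kk}=f_k+(1+2\eta)r\).
If \(d_{jk}\leq D_a\), then \eqref{eq:column} gives \(H_{kj}\geq H_{kk}-2D_a\).
Otherwise \(a<M\) and \(d_{jk}>D_{a+1}/2\), so \(\eta d_{jk}\geq6r_{a+1}\geq6r\) and \(H_{kj}\geq H_{kk}\).
Thus the value of \(H\) is within \(2D_a\) of \(H_{kk}\), and the perturbation changes it by at most \(2\tau_aZ\).
If \(\phi_i(y)\neq0\), then \(d_{ik}\leq3r\), which implies \(d_{ik}\leq D_a\).
Hence \(|h(y)-H_{kk}|\leq D_a\), and (1) follows.

For (2), we may assume that \(a<M\).
Put \(\bar r=r_{a+1}\), so that \(r\leq\bar r\) and \(\tau_aZ\leq\bar r\).
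The perturbation changes each difference in \eqref{eq:column} and \eqref{eq:row} by at most \(2\bar r\).
By \eqref{eq:column}, every column with \(d_{jk}>8\bar r/\eta\) is strictly dominated by column \(k\).
On the remaining columns, \eqref{eq:row} shows that every row with \(d_{ik}>34\bar r/\eta^2\) is strictly dominated by row \(k\).
The supports therefore lie in a set of diameter at most \(68\bar r/\eta^2\leq D_{a+1}/2\).
We conclude by \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extension}]
Put \(\Phi_a=\E U_a\).
The value of a game is \(1\)-Lipschitz in the supremum norm of its payoffs.
Therefore
\begin{equation}\label{eq:Phi}
\Lip(\Phi_a)\leq1+2\eta,\qquad|\Phi_{a+1}-\Phi_a|\leq2(\tau_{a+1}-\tau_a)\E Z\leq2\eta(r_{a+1}-r_a).
\end{equation}
By Lemma~\ref{lem:local}(1), we have \(\Phi_0=h\) on \(\Gamma_0\).

We first remove the large bases.
Put \(s_0=\lceil120e(400\lambda/\eta^3)^2\rceil\), and let \(\mathcal B\subseteq\R^N\times\R^N\) be the set where the optimal basis has size greater than \(s_0\).
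This set does not depend on \(f\) or \(y\).
Let \(a\geq1\) and \(y\in\Gamma_a\).
If \(Z\leq\lambda\), then Lemma~\ref{lem:local}(2) gives \(|A_{ij}|\leq2D_a\) on the optimal basis.
Since \(2D_a/\tau_a=400\lambda/\eta^3\), Theorem~\ref{thm:support} yields
\[ \bP((u,v)\in\mathcal B)\leq4Ne^{-\lambda}+\sum_{s>s_0}e^{-(s-1)}\leq\theta:=5Ne^{-\lambda}. \]
Define
\[ E_a(y)=\E\bigl[(U_a(y)-h(y))\one_{\mathcal B}(u,v)\bigr]. \]
Lemma~\ref{lem:local}(1) gives \(\norm{U_a(y)-h(y)}_{L_4}\leq5D_a\), and hence \(|E_a(y)|\leq5D_a\theta^{1/2}\).

To estimate the derivative, write \(E_a(y)=\Theta(y,h(y))\), where
\[ \Theta(y,t)=\E\bigl[(\val(u,v)-t)\one_{\mathcal B}(u,v)\bigr]. \]
When this expectation is written as an integral over \((u,v)\), only the density of \(v\) depends on \(y\).
We may differentiate under the integral, since \(\val\) has linear growth and the Gumbel density and its derivative decay exponentially.
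The logarithmic derivative of that density at \(\zeta_j\) is \(e^{-\zeta_j}-1\), whose \(L_4\) norm is \(9^{1/4}<2\).
By H\"older's inequality, at \(t=h(y)\) we obtain
\[ |\partial_{y_j}\Theta|\leq\frac3{\tau_a}\cdot5D_a\cdot2\cdot\theta^{1/2},\qquad|\partial_t\Theta|\leq\theta. \]
Together with Lemma~\ref{lem:whitney}, this gives \(|E_a'|\leq6000N\lambda\eta^{-3}\theta^{1/2}+36(1+\log N)\theta\) on \(\Gamma_a\).
Now \(\theta=5N(\eta/N)^{C_0}\) and \(N/\eta\geq2\).
Thus a large absolute \(C_0\) ensures that
\begin{equation}\label{eq:error}
|E_a|\leq\eta r_a/4,\qquad|E_a'|\leq\eta\qquad\text{on }\Gamma_a.
\end{equation}

We next join the scales.
Put \(G_0=h\) and \(G_a=\Phi_a-E_a\) for \(a\geq1\).
Let \(\chi_a\) be the continuous function on \([0,\infty)\) which is affine between consecutive points \(r_0,\ldots,r_M\), is constant after \(r_M\), and satisfies \(\chi_a(r_b)=\delta_{ab}\).
Define
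\[ g_f=\sum_{a=0}^M(\chi_a\circ r)\,G_a. \]
Then \(g_f(y^{(k)})=h(y^{(k)})=f_k\).
Along a segment, \(r\) is piecewise affine.
The segment therefore splits into finitely many pieces on which either \(r\geq r_M\) or \(r_a\leq r\leq r_{a+1}\) for one \(a<M\).
In the first case, \(g_f=G_M\) and \(|g_f'|\leq1+3\eta\).
In the second case, the piece lies in \(\Gamma_a\cap\Gamma_{a+1}\).
By \eqref{eq:Phi}, \eqref{eq:error}, and \(r_{a+1}\geq2r_a\), we have
\[ |g_f'|\leq\max\{|G_a'|,|G_{a+1}'|\}+\frac{|G_{a+1}-G_a|}{r_{a+1}-r_a}\leq(1+3\eta)+3\eta. \]
Hence \(g_f\) is \((1+6\eta)\)-Lipschitz.
It is bounded because \(\Gamma\) is compact.

It remains to bound the dimension of \(V=\operatorname{span}\{g_f:\Lip(f)\leq1\}\).
For \(a\geq1\), let \(V_a\) be spanned by the constants and the functions
\[ y\longmapsto\bP(v\in\mathcal C_{IJ}),\qquad y\longmapsto\E\bigl[v_j\one_{\mathcal C_{IJ}}(v)\bigr]\quad(j\in J), \]
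where \(v\) is given by \eqref{eq:game} and \((I,J)\) runs over the bases of size at most \(s_0\).
Let \(V_0\) be the constants.
These spaces do not depend on \(f\), and \(\dim V_a\leq1+(s_0+1)N^{2s_0}\).
Write \(\one_{\mathcal B^c}=\sum\one_{\mathcal R_{IJ}}(u)\one_{\mathcal C_{IJ}}(v)\), with the sum over the same bases; this holds almost everywhere by Lemma~\ref{lem:basis}.
By \eqref{eq:value} and the independence of \(u\) and \(v\), both \(\E[U_a\one_{\mathcal B^c}]\) and \(\E\one_{\mathcal B^c}\) belong to \(V_a\).
Moreover,
\[ G_a=\E[U_a\one_{\mathcal B^c}]+h\,(1-\E\one_{\mathcal B^c}),\qquad h\in\operatorname{span}\{\phi_1,\ldots,\phi_N,r\}. \]
Every \(g_f\) is therefore a linear combination of products of some \(\chi_a\circ r\), one of \(1,\phi_1,\ldots,\phi_N,r\), and an element of \(V_a\).
Consequently,
\[ \dim V\leq(N^2+1)(N+2)\bigl(1+(s_0+1)N^{2s_0}\bigr). \]
Since \(s_0\leq C\eta^{-6}\log^2(N/\eta)\), the theorem follows.
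\end{proof}

\subsection{Recovery maps and common encoders}

The space \(V\) depends only on the points and on \(\eta\).
A basis of \(V\) thus gives one encoder for all Lipschitz operators with values in \(\mathcal L_{\infty,1+}\)-spaces.

\begin{corollary}\label{cor:upper}
Let \(F\) be a subset of a Banach space \(X\) with \(|F|=N\geq2\), and let \(0<\eta\leq1\).
There is a bounded Lipschitz map \(\Psi:X\to\R^m\), with \(m\leq\exp(C\eta^{-6}\log^3(N/\eta))\), which has the following property.
For every \(\mathcal L_{\infty,1+}\)-space \(Y\) and every \(1\)-Lipschitz map \(T:X\to Y\), there is a linear map \(R:\R^m\to Y\) such that
\[ \Lip(R\Psi)\leq1+\eta,\qquad\norm{Tx-R\Psi x}\leq(2+\eta)\operatorname{dist}(x,F)\quad(x\in X). \]
In particular, if \(X\) is an \(\mathcal L_{\infty,1+}\)-space, then \(\rho_X(1+\eta,N)\leq\exp(C\eta^{-6}\log^3(N/\eta))\).
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:extension} with \(\eta/3\), and take a basis of \(V\) as the coordinates of \(\Psi\).
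Choose a subspace \(G\supseteq T(F)\) and an isomorphism \(S:G\to\ell_\infty^n\) with \(\norm S\leq1\) and \(\|S^{-1}\|\leq1+\eta/3\).
Extend each coordinate of \(ST|_F\) within \(V\), and compose the resulting map with \(S^{-1}\).
The composition has the form \(R\Psi\), agrees with \(T\) on \(F\), and has Lipschitz constant at most \((1+\eta/3)^2\leq1+\eta\).
Comparison with a nearest point of \(F\) gives the error bound.
For the last assertion, take \(T=I_X\).
\end{proof}

\section{Rank lower bounds from certificates}\label{sec:lower}

We now show that the preceding rank cannot be made polynomial when the Lipschitz constant is smaller than two.

\begin{definition}
Let \(h:\{0,1\}^\nu\to\{-1,1\}\).
The certificate complexity \(\mathsf C(h)\) is the least \(k\) such that every point lies in a subcube of codimension at most \(k\) on which \(h\) is constant.
The approximate degree \(\deg_\varepsilon(h)\) is the least degree of a real polynomial within \(\varepsilon\) of \(h\) on \(\{0,1\}^\nu\).
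\end{definition}

The following separation is due to Bun and Thaler \cite{BT}.
Since we need a bound on the number of variables, we derive this form from their theorem on DNF formulas in \ref{app:boolean}.

\begin{lemma}\label{lem:boolean}
For every \(0<\delta<1/2\) and all sufficiently large \(n\), there is \(h:\{0,1\}^\nu\to\{-1,1\}\) with \(\nu\leq n^3\), \(\mathsf C(h)\leq n^{1+2\delta}\), and \(\deg_{1/4}(h)\geq n^{2-2\delta}\).
\end{lemma}

For \(\sigma\in\{1,2\}^\nu\) and \(w\in\{0,1\}^\nu\), define a function on \(\Omega_\nu=\{0,1\}^{\nu\times2}\) by
\[ h_{\sigma,w}(z)=h(z_{1,\sigma_1}\oplus w_1,\ldots,z_{\nu,\sigma_\nu}\oplus w_\nu). \]
We use the following case of Sherstov's theorem \cite[Theorem~1.4]{Sherstov}.

\begin{lemma}\label{lem:pattern}
Let \(0\leq\varepsilon_1\leq\varepsilon_2<1\).
If every \(h_{\sigma,w}\) is within \(\varepsilon_1\) of a subspace \(G\subseteq\ell_\infty(\Omega_\nu)\), then
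\[ \dim G\geq\Bigl(\frac{\varepsilon_2-\varepsilon_1}{1+\varepsilon_1}\Bigr)^22^{\deg_{\varepsilon_2}(h)}. \]
\end{lemma}

The geometric step below adapts the standard proof that a retraction from \(\ell_\infty\) onto \(c_0\) has Lipschitz constant at least two; see \cite[Chapter~1]{BL}.

\begin{theorem}\label{thm:lower}
Suppose that \(X\) contains every \(\ell_\infty^n\) isometrically.
Let \(\omega\) be a vanishing gauge with \(\omega(t_0)\leq(2-\gamma)t_0\), where \(t_0>0\) and \(0<\gamma\leq1\).
For every \(\varepsilon>0\) and all sufficiently large \(N\), there is \(F\subseteq2t_0B_X\) with \(|F|\leq N\) such that
\[ \mathcal E_m^\omega(F)\geq\frac{\gamma t_0}2\qquad\text{whenever}\qquad m\leq\exp\bigl((\log N)^{2-\varepsilon}\bigr). \]
\end{theorem}

\begin{proof}
Choose \(0<\delta<1/2\) with \((2-2\delta)/(1+3\delta)>2-\varepsilon\).
Take \(h\) from Lemma~\ref{lem:boolean} with \(n=\lfloor(\log N)^{1/(1+3\delta)}\rfloor\), and put \(k=\mathsf C(h)\).
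By composing with a norm-one projection, we may assume that \(X=\ell_\infty(\Omega_\nu)\).
Define
\[ F=\{0\}\cup\{\pm2t_0\one_Q:\ Q\subseteq\Omega_\nu\text{ is a subcube of codimension at most }k\}. \]
For large \(N\), we have \(|F|\leq1+2(4\nu+1)^k\leq\exp(n^{1+3\delta})\leq N\).

Let \(P\) be \((\omega,m)\)-admissible with error at most \(\gamma t_0/2\) on \(F\).
Fix \(x=t_0h_{\sigma,w}\) and \(z\in\Omega_\nu\), and put \(b=h_{\sigma,w}(z)\).
There is a subcube \(Q\ni z\) of codimension at most \(k\) on which \(x=bt_0\).
Hence
\[ \norm x=\norm{x-2bt_0\one_Q}=t_0. \]
By comparing \(Px\) with the images of these two points of \(F\), we obtain
\[ \frac{\gamma t_0}2\leq2t_0-\omega(t_0)-\frac{\gamma t_0}2\leq b\,(Px)(z)\leq\omega(t_0)+\frac{\gamma t_0}2\leq\Bigl(2-\frac\gamma2\Bigr)t_0. \]
Thus \(\norm{h_{\sigma,w}-Px/t_0}\leq1-\gamma/2\) for all \(\sigma,w\).
Lemma~\ref{lem:pattern} gives \(m\geq(\gamma/8)^22^{\deg_{1-\gamma/4}(h)}\).

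Fix a univariate polynomial which is within \(1/4\) of the sign function on \(\{\gamma/4\leq|t|\leq2\}\).
Composition with this polynomial shows that \(\deg_{1/4}(h)\leq C_\gamma\deg_{1-\gamma/4}(h)\).
Therefore \(\log m\geq c_\gamma n^{2-2\delta}-C_\gamma\), which exceeds \((\log N)^{2-\varepsilon}\) for large \(N\).
\end{proof}

Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower}, with \(t_0=1/2\), prove \eqref{eq:main}.
They also give the following counterpart, for entropy numbers, of the width estimate in \cite[Theorem~4.9]{LS}.

\begin{corollary}\label{cor:entropy}
Let \(X=c_0\) or \(X=C(\Omega)\) with \(\Omega\) infinite.
Let \(\omega\) be a vanishing gauge with asymptotic slope \(1<L<2\), and fix \(B\geq3\).
Let \(m(n)\) be the least \(m\) such that \(\mathcal E_m^\omega(K)\leq Be_n(K)\) for every compact \(K\subseteq X\).
Then
\[ n^{2-o(1)}\leq\log m(n)\leq C_Ln^3. \]
The same inequality with \(\slc_m^L\) in place of \(\mathcal E_m^\omega\) requires \(m\geq(8L)^{-1}\exp(2^{n-1}/(32L^2))\).
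\end{corollary}

\begin{proof}
Since \(Lt\leq\omega(t)\), the upper bound follows from Corollary~\ref{cor:upper} with \(\eta=L-1\), applied to the centers of a cover by at most \(2^{n-1}\) balls.
For a single center, we use a constant map.
Since \(L<2\), the hypothesis of Theorem~\ref{thm:lower} holds for some \(t_0,\gamma\).
Every set of at most \(2^{n-1}\) points has \(e_n=0\), so that theorem and Proposition~\ref{prop:linear} give the two lower bounds.
\end{proof}

\begin{remark}
The sets in Theorem~\ref{thm:lower} give no obstruction for \(\Lambda\geq2\).
Their points have mutual distances at least \(2t_0\) and norms at most \(2t_0\).
Hence \(x\mapsto\sum_{p\in F}(1-\norm{x-p}/t_0)_+\,p\) is \(2\)-Lipschitz, fixes \(F\), and has rank at most \(N\).
\end{remark}

\section{Matching rank bounds for a common gauge}\label{sec:gauge}

Theorem~\ref{thm:lower} uses the gauge at a single distance.
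We show that its exponent is attained on the unit ball if the gauge is relaxed near zero.
Here it is enough to approximate the value of the game.
We use sampled exponential weights, as in Grigoriadis and Khachiyan \cite{GK}; see also Freund and Schapire \cite{FS}.

We recall the regret bound \cite[Theorem~2.2]{CBL}.
Let \(x_1,\ldots,x_S\in[-3,3]^N\), let \(\beta>0\), and let \(p_l(i)\) be the probability vector proportional to \(\exp(\beta\sum_{k<l}x_k(i))\).
Then
\begin{equation}\label{eq:regret}
\frac1S\sum_{l=1}^S\langle p_l,x_l\rangle\geq\max_i\frac1S\sum_{l=1}^Sx_l(i)-\frac{\log N}{\beta S}-\frac{9\beta}2.
\end{equation}

\begin{proposition}\label{prop:holder}
Let \(X\) be an \(\mathcal L_{\infty,1+}\)-space, let \(0<\alpha\leq1/14\) and \(0<\kappa\leq1\), and put \(\omega(t)=t+\kappa\min\{t,1\}^\alpha\).
Then
\[ \rho_X(\omega,N)\leq\exp\bigl(C\kappa^{-4}(\log N)^{2+12\alpha}\bigr)\qquad(N\geq2). \]
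\end{proposition}

\begin{proof}
Let \(F\subseteq B_X\) have \(N\) points, so that \(\Gamma\subseteq[0,2]^N\).
Let \(f:F\to[-1,1]\) be \(1\)-Lipschitz.
The game \(H_{ij}=f_i-d_{ij}+y_j\) has entries in \([-3,3]\), and its value \(\Phi(y)\) is \(1\)-Lipschitz.
At \(y=y^{(k)}\), row \(k\) is constantly \(f_k\) and column \(k\) is at most \(f_k\).
Thus \(\Phi(y^{(k)})=f_k\).

For \(0<\delta\leq1\), put \(\beta=\delta/9\) and \(S=\lceil18\delta^{-2}\log N\rceil\).
At step \(l=1,\ldots,S\), draw \(i_l\) and \(j_l\), independently given the past, from
\[ p_l(i)\propto\exp\Bigl(\beta\sum_{k<l}(f_i-d_{ij_k})\Bigr),\qquad q_l(j)\propto\exp\Bigl(-\beta\sum_{k<l}(y_j-d_{i_kj})\Bigr). \]
Put \(g(y)=\E\,S^{-1}\sum_lH_{i_lj_l}\).
Apply \eqref{eq:regret} to the columns \(H_{\cdot j_l}\) and to the negatives of the rows \(H_{i_l\cdot}\), and take expectations.
This gives \(|g-\Phi|\leq\delta\).

A sequence \(\sigma=(i_l,j_l)_{l\leq S}\) has probability \(a_\sigma(f)b_\sigma(y)\), where \(a_\sigma=\prod_lp_l(i_l)\) and \(b_\sigma=\prod_lq_l(j_l)\).
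Hence \(g\) lies in the span of the \(2N^{2S}\) functions \(b_\sigma(y)\) and \(b_\sigma(y)\sum_ly_{j_l}\), which do not depend on \(f\).
Since \(|(\log q_l(j))'|\leq2\beta(l-1)\), we have \(|(\log b_\sigma)'|\leq\beta S^2\) and \(\Lip(g)\leq1+3\beta S^2\leq1+S^2\).

To obtain exact agreement, put \(e_k=f_k-g(y^{(k)})\) and \(\widetilde g=g+We\).
We have \(|e_k|\leq\delta\) and \(\Lip(e)\leq2+S^2\).
By Lemma~\ref{lem:whitney}, \(\widetilde g\) extends \(f\), \(|\widetilde g-\Phi|\leq2\delta\), and \(\Lip(\widetilde g)\leq CS^3\).
Since \(S\leq20\delta^{-2}\log N\), it follows that
\[ \omega_{\widetilde g}(t)\leq t+\min\{4\delta,CS^3t\}\leq t+(4\delta)^{1-\alpha}(CS^3t)^\alpha\leq t+C\delta^{1-7\alpha}(\log N)^{3\alpha}t^\alpha. \]
Take \(\delta=c\kappa^2(\log N)^{-6\alpha}\) with \(c\) small.
As \(1-7\alpha\geq1/2\), we obtain \(\omega_{\widetilde g}(t)\leq t+\kappa t^\alpha/8\).
All these extensions lie in one space of dimension at most \(2N^{2S}+N\).

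Choose a subspace containing \(F\) and a contractive isomorphism from it onto some \(\ell_\infty^n\), with inverse of norm at most \(1+\kappa/8\).
Extend its coordinates from \(F\) as in Corollary~\ref{cor:upper}.
We obtain a bounded map \(P\) which fixes \(F\) and has rank at most \(2N^{2S}+N\).
With \(\bar t=\min\{t,2\}\), it satisfies
\[ \omega_P(t)\leq\Bigl(1+\frac\kappa8\Bigr)\Bigl(\bar t+\frac\kappa8\bar t^{\,\alpha}\Bigr)\leq\bar t+\frac\kappa2\bar t^{\,\alpha}\leq\omega(t). \]
The choice of \(S\) gives the stated rank.
\end{proof}

One gauge can dominate a gauge of this form for a sequence of exponents tending to zero and still satisfy the hypothesis of the lower bound.

\begin{theorem}\label{thm:sharp}
Let \(X=c_0\) or \(X=C(\Omega)\) with \(\Omega\) infinite, and put
\[ \omega_*(t)=t+\sum_{k=1}^\infty2^{-k-2}\min\{t,1\}^{1/k}. \]
Then \(\omega_*\) is a vanishing gauge, and
\[ \rho_X(\omega_*,N)=\exp\bigl((\log N)^{2+o(1)}\bigr)\qquad(N\to\infty). \]
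\end{theorem}

\begin{proof}
The series converges uniformly, so \(\omega_*\) is continuous, nondecreasing, and concave, with \(\omega_*(0)=0\).
Since \(\omega_*(1/2)\leq3/4\), Theorem~\ref{thm:lower} applies with \(t_0=\gamma=1/2\) and gives the lower bound.
For every \(k\geq14\), Proposition~\ref{prop:holder} with \(\alpha=1/k\) and \(\kappa=2^{-k-2}\) gives \(\log\rho_X(\omega_*,N)\leq C_k(\log N)^{2+12/k}\).
Since \(k\) is arbitrary, we obtain the upper bound.
\end{proof}

\appendix

\section{A Boolean function with short certificates}\label{app:boolean}

By \cite[Theorem~4]{BT}, after adding dummy variables, the following holds for every \(\delta>0\) and all large \(n\).
There is a function \(\varphi\) of \(n\) Boolean variables, given by a monotone DNF formula with at most \(n^\delta\) variables in each term, such that \(d=\deg_{1/3}(\varphi)\geq n^{1-\delta}\).
We represent the outputs false and true by \(-1\) and \(1\), and read them as \(0\) and \(1\) when they are used as inputs.

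\begin{proof}[Proof of Lemma~\ref{lem:boolean}]
By linear programming duality, there is \(\psi:\{0,1\}^n\to\R\) which annihilates all polynomials of degree less than \(d\) and satisfies \(\sum|\psi|=1\) and \(\sum\psi\varphi>1/3\).
Then \(\mu_1=2\psi_+\) and \(\mu_0=2\psi_-\) are probability measures with the same moments of degree less than \(d\), and \(\E_{\mu_1}\varphi-\E_{\mu_0}\varphi>2/3\).

Put \(b=\lceil18\log(100n)\rceil\).
For \(z=(z^1,\ldots,z^b)\in(\{0,1\}^n)^b\), let \(\vartheta(z)\) be true when \(b^{-1}\sum_l\varphi(z^l)\) is at least the midpoint of these two expectations.
By Hoeffding's inequality, if \(z\) has distribution \(\mu_s^{\otimes b}\), then \(\vartheta(z)\) equals \(s\in\{0,1\}\) except with probability \(e^{-b/18}\leq1/(100n)\).

Let \(\varphi^*(s)=-\varphi(\one-s)\).
This function has a monotone CNF formula with at most \(n^\delta\) variables in each clause, and \(\deg_{1/3}(\varphi^*)=d\).
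Define \(h=\varphi^*(\vartheta,\ldots,\vartheta)\) on \(n\) disjoint blocks.
It has \(\nu=n^2b\leq n^3\) variables for large \(n\).

If \(h\) is true, fix one satisfied term in each inner copy of \(\varphi\) which is true.
By monotonicity, this forces \(h\) to be true.
If \(h\) is false, choose a violated clause of \(\varphi^*\), and fix all variables in the corresponding blocks.
In each case, we fix at most \(bn^{1+\delta}\) variables.
Thus \(\mathsf C(h)\leq n^{1+2\delta}\) for large \(n\).

Let \(Q\) be a polynomial within \(1/4\) of \(h\).
For \(s\in\{0,1\}^n\), let \(\widetilde Q(s)\) be its expectation when the blocks are independent and block \(i\) has distribution \(\mu_{s_i}^{\otimes b}\).
Then \(|\widetilde Q-\varphi^*|\leq1/4+2/100<1/3\).
The expectation of a monomial can depend on \(s_i\) only if the monomial has degree at least \(d\) in block \(i\).
Hence \(d\leq\deg\widetilde Q\leq(\deg Q)/d\), and \(\deg_{1/4}(h)\geq d^2\geq n^{2-2\delta}\).
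\end{proof}

\end{document}
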